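# The universality class of the spectral bias prediction for Kernel Ridge Regression: the case of the Laplace kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica method predicts the test error of Kernel Ridge Regression from the eigenvalues of the kernel and the coefficients of the target. Tomasini, Sclocchi and Wyart found a model in which it gives the wrong exponent, and pointed out that its universality class is unknown. We determine this class for the Laplace kernel with noiseless labels. Let the data follow any atomless distribution whose kernel eigenvalues decay as $\rho^{-1-1/d}$, with $d>1$. (i) Without ridge, the prediction has the right order for every target if and only if all balls of radius $r$ centred on the data have mass of order $r^d$. (ii) With $P$ samples and ridge $P^{-\gamma}$, $\gamma\le 1/d$, it has the right order for every target if and only if these balls have mass at least of order $r^{1/\gamma}$. This identifies the cross-over ridge for general data. (iii) Outside this class the failure is limited: for every distribution of dimension at least $d_0>1$ and every rough target, the predicted exponent is off by at most $1/d_0$. The last bound is optimal.

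## 1 Introduction and Motivations

Let $x_1,\dots,x_P$ be independent samples from a distribution $p$, with labels $y_i=f(x_i)$. Kernel Ridge Regression (KRR) with kernel $K$ and ridge $\lambda\ge0$ has predictor and mean test error

$$f_P=\sum_i\alpha_iK(x_i,\cdot),\qquad \alpha=(\mathbf K+\lambda I)^{-1}y,\qquad \varepsilon_t(P)=\mathbb E\int(f-f_P)^2\,dp,$$

where $\mathbf K$ is the Gram matrix.

**Spectral bias:** Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the operator $T\psi=\int K(\cdot,x)\psi(x)\,dp(x)$, and let $c_\rho$ be the coefficients of $f$ in its eigenbasis. Replica and random matrix calculations [SH02, BCP20, JSS+20] predict that $\varepsilon_t$ is given by

$$\varepsilon_B(P)=\sum_\rho\frac{\kappa^2c_\rho^2}{(\lambda_\rho+\kappa)^2},\qquad\text{where}\quad P=\frac\lambda\kappa+\sum_\rho\frac{\lambda_\rho}{\lambda_\rho+\kappa}.\tag{1}$$

We have dropped a prefactor that is bounded for power-law spectra (Appendix A). If $\lambda=0$, $\lambda_\rho\asymp\rho^{-b}$ and $c_\rho^2\asymp\rho^{-a}$ with $a-1<2b$, then $\varepsilon_B\asymp\sum_{\rho>P}c_\rho^2$. This is the spectral bias rule: $P$ samples are enough to learn about $P$ modes [SGW20, BCP20].

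Tomasini, Sclocchi and Wyart [TSW22] tested (1) on a $d$-dimensional density that vanishes as $|x_1|^\chi$ at a decision boundary. They found that it fails below a cross-over ridge $P^{-1/(d+\chi)}$, and that the error on the exponent disappears as $d\to\infty$. Their analysis covers this family of examples, and uses scaling arguments when $d>1$. It leaves two questions. For which data is the prediction right? How wrong can it be on other data?

The rigorous results we know of give sufficient conditions. Sharp forms of (1) hold under concentration assumptions on the eigenfunctions [CM24, MS24]; see also [Che26]. The predicted order is known for a large enough ridge, under an embedding condition or bounds on the eigenfunctions [FS20, LZL23, CLKB24], and [CLKB24] also separates generic from independent features at weak ridge. Scattered data approximation handles interpolation of continuous Sobolev targets on regular domains [NWW06, KS24]. On the negative side, [SH02] constructs Gaussian process problems with equal spectra and different learning curves. We know of no earlier necessary and sufficient condition on the data.

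### 1.1 This Paper

We answer both questions for the Laplace kernel, with no assumption on its eigenfunctions.

- In Section 3 we show that the ridgeless prediction holds for all targets exactly when $p$ is Ahlfors regular. If it is right about one rate of decay, then it is right up to constants for every target.
- In Section 4 we give the corresponding criterion at larger ridge. The cross-over is $P^{-1/d_+}$, where $d_+$ is the exponent of the lightest balls. In the model of [TSW22], $d_+=d+\chi$.
- In Section 5 we bound the error on the exponent by the inverse of the intrinsic dimension, and we show that the bound is attained.

All proofs are in the appendices.

## 2 Our setting

We take $K(x,y)=e^{-|x-y|}$ on $\mathbb R^D$. Other widths follow by rescaling the data. The distribution $p$ is any probability measure without atoms, and the target is any $f\in L^2(p)$. We write $\|\cdot\|$ for the norm of $L^2(p)$, and $\|\cdot\|_K$ for the norm of the reproducing kernel Hilbert space $\mathcal H$. The operator $T$ is injective and has trace one.

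The ridge is $\lambda=P^{-\gamma}$ with $0<\gamma\le\infty$, where $\gamma=\infty$ means $\lambda=0$. Constants in $\lesssim$ and $\asymp$ may depend on $p$, $D$ and fixed exponents, but not on $P$ or $f$. Constants in $O(\cdot)$ may depend on $f$. The true exponent is $\beta_t=\liminf_P(-\log\varepsilon_t/\log P)$, and the predicted exponent $\beta_B$ is defined in the same way from $\varepsilon_B$.

**Three meanings of success.**

- The *strong law* holds if $\varepsilon_t\asymp\varepsilon_B$ for all $f$ and all $P\ge P_0$, with $P_0$ independent of $f$.
- The *weak law* holds if, for at least one $\beta\in(0,1]$, the targets with $\varepsilon_t=O(P^{-\beta})$ are exactly those with $\varepsilon_B=O(P^{-\beta})$.
- The *exponent law* holds if $\beta_t=\beta_B$ for all $f$.

**Geometry of the data.** For $q>0$ consider the conditions

$$\begin{aligned}(\mathrm{Low}_q)&\qquad p(B(x,r))\gtrsim r^q\quad\text{for }x\in\operatorname{supp}p,\ 0<r\le1,\\ (\mathrm{Up}_q)&\qquad p(B(x,r))\lesssim r^q\quad\text{for all }x,\ r>0.\end{aligned}$$

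A measure satisfying both is called Ahlfors $q$-regular. Let $d_+\le\infty$ be the infimum of the $q$ for which $(\mathrm{Low}_q)$ holds.

In Sections 3 and 4 we assume a power-law spectrum, written as

$$\lambda_\rho\asymp\rho^{-1-1/d}.\tag{2}$$

This defines a real number $d>0$. By Lemma A.2, (2) holds for Ahlfors $d$-regular measures and for bounded densities on compact $d$-dimensional submanifolds.

## 3 Test error analysis at vanishing ridge

**Theorem 3.1 (Universality class).** *Assume (2) with $d>1$, and let $1/d<\gamma\le\infty$. The following are equivalent:*

1. *the weak law holds;*
2. *the strong law holds;*
3. *$p$ is Ahlfors $d$-regular.*

*The exponent law holds if and only if $p(B(x,r))=r^{d+o(1)}$ as $r\to0$, uniformly on the support. Both geometric conditions remain necessary when $0<d\le1$.*

To see where the condition comes from, take as target a bump of width $r$ on a ball of mass $m$. It cannot be learned before a sample falls in the ball, which takes $P\approx1/m$. We prove that the test error is of order at most $1/P$ from then on, for every width and every distribution (Corollary B.3). The spectrum, however, places the bump at eigenvalue $\|f\|^2/\|f\|_K^2\approx mr$. Spectral bias therefore expects it to be learned at $P\approx(mr)^{-d/(d+1)}$. The two sample sizes agree when $m\approx r^d$.

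The class thus contains very irregular objects, such as the natural measure on the Sierpinski carpet. It excludes any continuous density that has a zero in its support.

## 4 Role of the ridge

**Theorem 4.1 (Cross-over).** *Assume (2) with any $d>0$, and let $0<\gamma\le1/d$. Then the weak law, the strong law and $(\mathrm{Low}_{1/\gamma})$ are equivalent. The exponent law holds if and only if $\gamma\le1/d_+$.*

Condition $(\mathrm{Low}_{1/\gamma})$ says that every ball of radius $\lambda$ centred on the support has mass at least of order $1/P$. The ridge must exceed the typical distance between samples in the sparsest part of the data. Away from the threshold, sufficiency is close to the embedding results of [FS20, LZL23]. Theorem 4.1 adds the threshold itself and the converse.

When $d_+>d$, Theorems 3.1 and 4.1 together show that the exponent law holds exactly for power-law ridges at or above

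$$\lambda^*(P)=P^{-1/d_+}.$$

Consider the model of [TSW22] with $\chi>0$, restricted to $|x_1|\le3$ as in its simulations. There $p(B(x,r))\asymp r^d(r+|x_1|)^\chi$, so $\lambda^*=P^{-1/(d+\chi)}$ in every dimension. At or above this ridge, (1) has the right order for all targets. For any faster power-law decay of the ridge, some target has the wrong exponent.

## 5 High intrinsic dimension

Real data are unlikely to be Ahlfors regular, so Theorem 3.1 does not explain why (1) works on them. The next result needs only that the mass does not concentrate on low-dimensional sets. The distribution may have holes, unbounded tails and a dimension that varies from place to place.

Let $\theta$ be the supremum of the $t\le1$ such that $\sum_\rho c_\rho^2/(1+\tau\lambda_\rho)=O(\tau^{-t})$ as $\tau\to\infty$. We call $f$ *rough* if $\theta<1$. For power laws this means $a-1<b$. Every target with $\beta_B<1$ is rough.

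**Theorem 5.1 (Universal accuracy).** *Assume only $(\mathrm{Up}_{d_0})$ for some $d_0>1$, and put $v=\min(\gamma,1/d_0)$.*

1. *For every rough target, $|\beta_t-\beta_B|\le v$. If (2) also holds with $d=d_0$, then $\beta_B-v\le\beta_t\le\beta_B$.*
2. *If $d_0>2$, then $P^{-2v}\varepsilon_B\lesssim\varepsilon_t\lesssim P^{2v}\varepsilon_B$ for every target and all $P\ge P_0$.*

So spectral bias gives the correct exponent as the dimension grows, whatever the data and the target. For $d_0=35$, the dimension used for CIFAR-10 in [TSW22], the error in part 1 is below $0.03$. This figure is only illustrative, since empirical estimates measure a typical dimension while $d_0$ is a minimal one.

The scaling predictions of [TSW22] give $\beta_B-\beta_t=\frac{\chi(1+\chi)}{d(d+\chi)(d+1+\chi)}$, which lies in $[0,1/d)$ as the theorem requires. In fact the whole interval occurs, for one distribution and one predicted learning curve.

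**Theorem 5.2 (Optimality).** *Let $\lambda=0$ and let $d\ge2$ be an integer. There is a bounded subset of $\mathbb R^d$ whose uniform distribution has the following property. For each $\beta\in(0,1)$ there are targets $f^{\beta'}$, $\beta'\in[\beta-1/d,\beta]$, such that*

$$\varepsilon_B\asymp P^{-\beta},\qquad\varepsilon_t=P^{-\beta'+o(1)},$$

*and the ratio of the predictions $\varepsilon_B$ for any two of them tends to one.*

Hence no correction of (1) that uses only the eigenvalues and the asymptotics of $\varepsilon_B$ can narrow the interval. For $\beta<1/d$, the noiseless test error can even diverge while the prediction tends to zero.

The mechanism is overshoot. The data fill a thin tube, and the target changes sign across it. The interpolant extends this steep slope into a nearby region that has test mass but no training point.

## 6 Conclusion

For the Laplace kernel, the masses of small balls decide whether the spectral prediction holds for all targets. Gaussianity of the eigenfunctions is not needed. When the prediction fails, the intrinsic dimension limits the error on the exponent, which offers an explanation for its success on high-dimensional data.

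Three limits should be noted. Sufficiency in Theorem 3.1 is not proved for $d\le1$. The targets that witness failure are real valued, and the class could be larger if only binary labels were allowed. Finally, our constants depend on the ambient dimension, and we do not identify prefactors.

## References

[BCP20] B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. arXiv:2002.02561.

[Che26] C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

[CLKB24] T. S. Cheng, A. Lucchi, A. Kratsios, D. Belius. A comprehensive analysis on the learning curve in kernel ridge regression. arXiv:2410.17796.

[CM24] C. Cheng, A. Montanari. Dimension free ridge regression. Ann. Statist. 52, 2024.

[FS20] S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. JMLR 21, 2020.

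[HKT08] P. Hajłasz, P. Koskela, H. Tuominen. Sobolev embeddings, extensions and measure density condition. J. Funct. Anal. 254, 2008.

[JSS+20] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Kernel alignment risk estimator: risk prediction from training data. NeurIPS 2020.

[KS24] D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. IMA J. Numer. Anal. 44, 2024.

[LZL23] Y. Li, H. Zhang, Q. Lin. On the asymptotic learning curves of kernel ridge regression under power-law decay. NeurIPS 2023.

[MM14] S. Mayboroda, V. Maz'ya. Regularity of solutions to the polyharmonic equation in general domains. Invent. Math. 196, 2014.

[MS24] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

[NWW06] F. Narcowich, J. Ward, H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. Constr. Approx. 24, 2006.

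[RZ19] A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT 2019.

[Sch99] R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. Math. Comp. 68, 1999.

[SGW20] S. Spigler, M. Geiger, M. Wyart. Asymptotic learning curves of kernel methods: empirical data v.s. Teacher-Student paradigm. arXiv:1905.10843.

[SH02] P. Sollich, A. Halees. Learning curves for Gaussian process regression: approximations and bounds. Neural Comput. 14, 2002.

[TSW22] U. M. Tomasini, A. Sclocchi, M. Wyart. Failure and success of the spectral bias prediction for Kernel Ridge Regression: the case of low-dimensional data. arXiv:2202.03348.

## A Spectral sums

Adding a coordinate if necessary, we assume that $D$ is odd. The Fourier transform of $K$ is proportional to $(1+|\xi|^2)^{-(D+1)/2}$. So $\|g\|_K^2$ is a positive combination of the squared $L^2(\mathbb R^D)$ norms of the derivatives of $g$ up to order $(D+1)/2$. In particular, functions with disjoint supports are orthogonal, and $\|g(\cdot/r)\|_K^2\le\|g\|_K^2/r$ for $r\le1$. Writing $K_x=K(x,\cdot)$, we also have $\|K_x-K_y\|_K^2\le2|x-y|$.

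A *bump* on $B(z,r)$, $r\le1$, is a function $g((\cdot-z)/r)$, where $g$ is smooth, supported in the open unit ball, and has derivatives of orders $0$ to $(D+1)/2$ bounded by a fixed constant. Its squared kernel norm is $\lesssim1/r$. We fix a radial profile $0\le\zeta\le1$ equal to $1$ on $B(0,1/2)$, and denote the corresponding bump by $\zeta_{z,r}$.

Minimising mode by mode gives

$$S_1(\tau):=\sum_\rho\frac{c_\rho^2}{1+\tau\lambda_\rho}=\inf_{g\in\mathcal H}\Big(\|f-g\|^2+\frac{\|g\|_K^2}\tau\Big),$$

$$S_2(\tau):=\sum_\rho\frac{c_\rho^2}{1+\tau^2\lambda_\rho^2}=\inf_{\psi\in L^2(p)}\Big(\|f-T\psi\|^2+\frac{\|\psi\|^2}{\tau^2}\Big).$$

The square roots of $S_1,S_2,\varepsilon_B,\varepsilon_t$ are seminorms in $f$. Termwise comparison gives $\varepsilon_B\asymp S_2(1/\kappa)$, $S_2\le2S_1$, and, for $M\ge1$,

$$S_2(M\tau)\le S_2(\tau)\le M^2S_2(M\tau),\qquad S_1(M\tau)\le2S_2(\tau)+\tfrac2MS_1(\tau).\tag{3}$$

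From (1) we always have $\lambda/P\le\kappa\le2/P$. Under (2), both $\sum\lambda_\rho/(\lambda_\rho+\kappa)$ and $\sum\kappa\lambda_\rho/(\lambda_\rho+\kappa)^2$ have order $\kappa^{-d/(d+1)}$. Hence the replica prefactor $(1-P^{-1}\sum\lambda_\rho^2/(\lambda_\rho+\kappa)^2)^{-1}$ is bounded, and

$$\varepsilon_B\asymp S_2(P^{1+\bar\gamma}),\qquad\bar\gamma=\min(\gamma,1/d).\tag{4}$$

**Lemma A.1.** *Let $\tau_P=P^{1+v}$ and $0<t<1$. Suppose that $S_1(M\tau_P)\le CU(P)+(C/M)S_1(\tau_P)$ for all $M,P\ge1$. Then $U=O(\tau_P^{-t})$ implies $S_1=O(\tau^{-t})$. If $S_1\asymp\tau^{-t}$ for $\tau\ge1$, then $U\gtrsim\tau_P^{-t}$.*

*Proof.* Take $M=m^{1+v}$, with an integer $m$ so large that $C/M\le M^{-t}/2$. Using $P=m^j$, the numbers $a_j=M^{jt}S_1(M^j)$ satisfy $a_{j+1}\le O(1)+a_j/2$. They are therefore bounded, and $S_1$ is monotone. For the second claim, take $M$ so large that $(C/M)S_1(\tau)\le S_1(M\tau)/2$ for all $\tau\ge1$. ∎

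By (3), the lemma applies to $U=S_2(\tau_P)$. So under (2), for $0<t<1$,

$$\varepsilon_B=O(P^{-(1+\bar\gamma)t})\iff S_1=O(\tau^{-t}).\tag{5}$$

**Lemma A.2.** *Under $(\mathrm{Up}_q)$, $\kappa\gtrsim P^{-1-1/q}$. If moreover the support can be covered by $O(r^{-q})$ balls of radius $r$ for each $r\le1$, then (2) holds with $d=q$.*

*Proof.* Let $\omega=\zeta*\zeta/(\zeta*\zeta)(0)$. Comparing Fourier transforms, $K(x,y)-cr\,\omega((x-y)/r)$ is positive semidefinite for a small $c$ and all $r\le1$. The subtracted kernel defines a positive operator with trace $cr$ and, by the Schur test, norm $\lesssim r^{1+q}$. Taking $r$ to be a small multiple of $n^{-1/q}$ gives $\sum_{\rho>n}\lambda_\rho\gtrsim n^{-1/q}$. Equation (1) forces $\lambda_{2P}\le\kappa$, and then $P\ge\sum_{\rho>2P}\lambda_\rho/(2\kappa)$. This proves the first claim.

For the second, $\sum_{\rho>n}\lambda_\rho\le\int\operatorname{dist}(K_x,V)^2dp(x)$ for every $n$-dimensional $V\subset\mathcal H$. Take for $V$ the span of the $K_z$, with $z$ running over the centres of a cover. This gives $\sum_{\rho>n}\lambda_\rho\asymp n^{-1/q}$, and monotonicity of $\lambda_\rho$ yields (2). ∎

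**Lemma A.3.** *Suppose that $f=A$ on one set and $f=0$ on another, both of mass at least $\mu$ and both inside a ball of radius $5r$. Then $S_1(\tau)\gtrsim A^2\min(\mu,1/(r\tau))$.*

*Proof.* Take $A=1$. On the ball, $|g(x)-g(x')|^2\le20r\|g\|_K^2$. Either the right side exceeds $1/9$, or $|f-g|\ge1/3$ throughout one of the two sets. ∎

## B Estimates for a fixed training set

Let $X$ be a finite set of distinct points with labels $y$, and let $0\le\lambda\le1$. Write $f_X$ for the predictor, and set

$$G=\mathbf K+\lambda I,\qquad\alpha=G^{-1}y,\qquad Q(X)=y^\top G^{-1}y\ge\|f_X\|_K^2,$$

$$e_i=y_i-f_{X\setminus\{x_i\}}(x_i),\qquad\delta_i=\min\big(1,\min_{j\ne i}|x_i-x_j|\big),\qquad w_i=\delta_i+\lambda.$$

For a random sample of size $n+1$, $\mathbb Ee_1^2$ is the test error with $n$ training points.

**Lemma B.1.**

*(a) $G\succeq c\operatorname{diag}(w_i)$. For every $g\in\mathcal H$,*

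$$\sum w_i\alpha_i^2\lesssim Q\lesssim\sum\frac{(y_i-g(x_i))^2}{w_i}+\|g\|_K^2.$$

*(b) Let $X=Y\sqcup W$ and $\Sigma=G_{WW}-G_{WY}G_{YY}^{-1}G_{YW}$. The residuals of $f_Y$ on $W$ form the vector $\Sigma\alpha_W$. Moreover,*

$$Q(X)-Q(Y)\gtrsim\sum_Ww_i\alpha_i^2,\qquad\Sigma_{ii}\le2\lambda+2\min(1,\operatorname{dist}(x_i,Y)).$$

*(c) $|e_i|\asymp w_i|\alpha_i|$.*

*Proof.* As in [RZ19], $\sum y_i\zeta_{x_i,\delta_i/2}$ interpolates $y$ and its terms are orthogonal. So $y^\top\mathbf K^{-1}y\lesssim\sum y_i^2/\delta_i$ for all $y$. Inverting gives the matrix bound. The rest of (a) follows because $Q=\alpha^\top G\alpha$, because $Q^{1/2}$ is a norm in $y$, and because $Q\le\|g\|_K^2$ when $y=g|_X$.

Block elimination gives the formula for the residuals and $Q(X)-Q(Y)=\alpha_W^\top\Sigma\alpha_W$. Also, $z^\top\Sigma z$ is the minimum of the quadratic form of $G$ over all extensions of $z$ to $X$. With (a), this gives $\Sigma\succeq c\operatorname{diag}(w_i)$. Extending the $i$-th unit vector by zero, or by $-1$ at the nearest point of $Y$, bounds $\Sigma_{ii}$. Part (c) is the case $W=\{x_i\}$. ∎

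The next lemma uses the exact form of the kernel. It is a finite analogue of the weighted positivity method of [MM14] for polyharmonic equations.

**Lemma B.2.** *Let the labels come from a bump $f$ on $B(z,r)$, and let $x_0\in X\cap B(z,r)$. With $t_i=|x_i-x_0|$,*

$$\sum t_iw_i\alpha_i^2\lesssim1+\lambda Q,\qquad\sum e_i^2\lesssim1+\lambda Q.\tag{6}$$

*Proof.* Translate so that $x_0=0$. The matrix $B_{ij}=t_i+t_j-|x_i-x_j|$ is positive semidefinite, being twice the covariance of Lévy's Brownian motion. Put $k_i=e^{-t_i}$ and $K^0=\mathbf K-kk^\top$, so that $K^0_{ij}=k_ik_j(e^{B_{ij}}-1)$. Since $(2t_i+2t_j-B_{ij})B_{ij}=2(t_it_j+x_i\cdot x_j)$, we have

$$(t_i+t_j)K^0_{ij}=\tfrac12B_{ij}K^0_{ij}+k_ik_j(t_it_j+x_i\cdot x_j)\sum_{m\ge0}\frac{B_{ij}^m}{(m+1)!}.$$

By the Schur product theorem, the last matrix dominates $(t_ik_it_jk_j)_{ij}$. The matrix $K^0$ is the Schur complement of $\mathbf K$ with respect to $x_0$, so $K^0\succeq c\operatorname{diag}(\delta_i1_{i\ne0})$. Hence $(B_{ij}K^0_{ij})\succeq2c\operatorname{diag}(t_i\delta_i)$.

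Let $\mu=\sum t_ik_i\alpha_i$ and $\nu=\sum k_i\alpha_i=y_0-\lambda\alpha_0$. From $G=K^0+kk^\top+\lambda I$ we obtain

$$2\sum_it_iy_i\alpha_i=\sum_{i,j}(t_i+t_j)G_{ij}\alpha_i\alpha_j\ge c'\sum_it_iw_i\alpha_i^2+\mu^2+2\mu\nu\ge c'\sum_it_iw_i\alpha_i^2-\nu^2.$$

Here $\nu^2\lesssim1+\lambda Q$. The left side equals $2\langle f_X,|x|f\rangle_K$. The derivatives of $|x|$ of order $j\le(D+1)/2$ are $O(|x|^{1-j})$, hence locally square integrable. Scaling then gives $\||x|f\|_K^2\lesssim r$. Since $\|f_X\|_K^2\le Q\lesssim1/r$, the left side is bounded. This proves the first inequality.

For $i\ne0$ we have $w_i\le t_i+\lambda$, so

$$\sum_{i\ne0}e_i^2\lesssim\sum(t_i+\lambda)w_i\alpha_i^2\lesssim1+\lambda Q.$$

If $\delta_0\le2r$, then $e_0^2\lesssim w_0Q\lesssim1+\lambda Q$. Otherwise all other labels vanish and $e_0=y_0$. ∎

**Corollary B.3.** *For $f=\zeta_{z,r}$ and $m=p(B(z,r))$,*

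$$(1-m)^P\,p(B(z,r/2))\le\varepsilon_t(P)\lesssim\min\Big(m,\frac{1+\lambda/r}P\Big).$$

*For every $f\in L^2(p)$, $\varepsilon_t(P)\lesssim P\|f\|^2$.*

*Proof.* If the sample misses the ball, the predictor is zero. This gives the lower bound. Among $P+1$ points, let $n_B$ be the number in the ball. Then $\lambda Q\lesssim\min(\lambda/r,n_B)$, and all residuals vanish if $n_B=0$. So (6) gives $\sum e_i^2\lesssim\min(n_B,1+\lambda/r)$. Take expectations and divide by $P+1$.

Each coordinate vector of labels comes from a narrow bump with $n_B=1$. By linearity, $\sum e_i^2\lesssim(\sum|y_i|)^2\le(P+1)\sum y_i^2$ for all labels. This gives the last claim. ∎

## C Proofs of sufficiency

Fix $P\ge2$, and keep the ridge $\lambda=P^{-\gamma}$ fixed while the sample size $n\le3P$ varies. Let $\varepsilon_n$ be the test error with $n$ training points. On a sample of size $n$, put $\bar Q_n=\mathbb EQ$ and $J_n=\mathbb E[w_1\alpha_1^2]$. We use two hypotheses.

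- $(A_v)$: either $v=\gamma<\infty$, or $v<1$ and $(\mathrm{Up}_{1/v})$ holds. Put $q=3$ in the first case and $q=1/v$ in the second, and put $\ell=P^{-v}$.
- $(B_u)$: $0<u\le\min(\gamma,v)$ and $(\mathrm{Low}_{1/u})$ holds. Put $L=P^{-u}$.

Hypothesis $(A_v)$ is assumed throughout this appendix. In both cases $\Pr(w_1<t\mid x_1)\lesssim(t/\ell)^q$, either because $w_1\ge\lambda$ or by a union bound. As $q>1$, we get for $0<\eta\le1$

$$\mathbb E[w_1^{-1}\mid x_1]\lesssim\ell^{-1},\qquad\mathbb E[w_1^{-1}1_{w_1<\eta\ell}\mid x_1]\lesssim\eta^{q-1}\ell^{-1}.\tag{7}$$

Lemma B.1(a) now gives

$$\bar Q_n\lesssim(P/\ell)S_1(P/\ell),\qquad\text{and}\qquad J_n\lesssim\ell^{-1}S_1(P/\ell)\le\ell^{-1}\|f\|^2\ \text{ if }n>P.\tag{8}$$

**Lemma C.1 (Holes).** *For $1\le n\le P$, we have $\varepsilon_n\lesssim M_n\max_{n<m\le3n}J_m$ with $M_n=1$. Under $(B_u)$ this also holds with $M_n=n^{-2u}/\ell$.*

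*Proof.* The first claim follows from Lemma B.1(c) and $w_1\le2$.

Assume $(B_u)$. The support is then bounded, and $p(B(x,R/2))\ge c_0R^{1/u}$ on it for all $R$ up to its diameter. Let $Y$ be the training set, $x$ the test point and $e=f(x)-f_Y(x)$. Fix a large constant $A$. By Lemma B.1(c), the event $\operatorname{dist}(x,Y)\le An^{-u}$ contributes $\lesssim n^{-u}J_{n+1}\le M_nJ_{n+1}$.

It remains to treat the events $\Omega_R=\{R<\operatorname{dist}(x,Y)\le2R\}$, for $R=2^jAn^{-u}$, $j\ge0$, below the diameter. We fill the hole around $x$ with new points. Put

$$B=B(x,R/2),\qquad k=\lfloor c_0nR^{1/u}/3\rfloor.$$

Then $k\asymp2^{j/u}$ and $1\le k\le np(B)/3$. Let $W$ consist of $x$ and of $k$ points drawn independently from $p(\cdot\mid B)$. Compute $\alpha$ and $w$ on $Y\cup W$. On $\Omega_R$, the entries of $\Sigma$ in Lemma B.1(b) are $O(R)$, so

$$e^2\lesssim R^2\Big(\sum_Ww_i^{-1}\Big)\Big(\sum_Ww_i\alpha_i^2\Big).$$

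On $\Omega_R$, the first sum is at most $V=\sum_W(1/w_i^W+2/R)$, where $w_i^W$ is computed within $W$ alone. Since $k/p(B)\le n$, the argument for (7) gives $\mathbb E[V\mid x,Y]\lesssim k/\ell$. So $V\lesssim k/\ell$ with conditional probability at least $1/2$. Because $e$ does not depend on the new points,

$$\mathbb E[e^21_{\Omega_R}]\lesssim\frac{R^2k}\ell\,\mathbb E\Big[1_{Y\cap B=\emptyset}\sum_Ww_i\alpha_i^2\Big].\tag{9}$$

Now take an ordinary sample $X$ of size $n+k+1$. Call one of its points *marked* if the ball of radius $R/2$ around it contains exactly $k$ other sample points. Given $x_1=x$, the event that $x_1$ is marked produces the same configurations as in (9), with weights larger by the factor

$$\binom{n+k}kp(B)^k\ge\big(np(B)/k\big)^k\ge3^k.$$

By exchangeability, the last expectation in (9) is therefore at most

$$\frac{3^{-k}}{n+k+1}\,\mathbb E\sum_iw_i\alpha_i^2\;\#\{\text{marked points in }B(x_i,R/2)\}.$$

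Cover $B(x_i,R/2)$ by $O(1)$ sets of diameter less than $R/2$. Such a set, if it contains a marked point, contains at most $k+1$ sample points. So the count is $O(k)$, and

$$\mathbb E[e^21_{\Omega_R}]\lesssim R^2k^23^{-k}J_{n+k+1}/\ell.$$

Summing over $j$ proves the lemma. ∎

**Lemma C.2.** *With either choice of $M_n$, and for $P<m\le3P$,*

$$J_m\lesssim\ell^{-1}S_2\big(P/\sqrt{\ell M_P}\big).$$

*Proof.* First let $f=T\psi$ with $\|\psi\|=1$. We adapt the duality argument of [Sch99]. The quantity $\Delta_n=\|f\|_K^2-\bar Q_n$ lies in $[0,1]$, and

$$\Delta_n=\mathbb E\langle f,f-f_n\rangle_K=\mathbb E\langle\psi,f-f_n\rangle_{L^2(p)}\le\varepsilon_n^{1/2}.$$

Lemma B.1(b) with $|Y|=\lfloor n/2\rfloor$ gives $J_m\lesssim\Delta_{\lfloor n/2\rfloor}/n$ for $m>n$. By Lemma C.1,

$$\Delta_n^2\lesssim M_n\Delta_{\lfloor n/2\rfloor}/n\qquad(2\le n\le P).$$

Thus $z_n=n\Delta_n/M_n$ satisfies $z_1\le1$ and $z_n^2\lesssim z_{\lfloor n/2\rfloor}$, so it is bounded. It follows that $J_m\lesssim M_P/P^2$ for $m>P$.

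For general $f$, use (8) and the fact that $J_m^{1/2}$ is a seminorm:

$$J_m\lesssim\ell^{-1}\|f-T\psi\|^2+M_P\|\psi\|^2/P^2.$$

Minimise over $\psi$. ∎

**Lemma C.3.** *For $0<\eta\le1$,*

$$S_2(P/\ell)\lesssim\eta^{-2}\varepsilon_t+(\eta^{q-1}+P^{-2})\,\ell J_{P+1}.$$

*If $q>2$, then $S_2(P/\ell)\lesssim\varepsilon_t+P^{-2}\ell J_{P+1}$.*

*Proof.* Take $n=P+1$ points. The average of the $n$ leave-one-out predictors has coefficient vector $\alpha-\alpha'$, where $\alpha'=G^{-1}e/n$. Hence $\mathbb Ef_P=nT\varphi$, with $\varphi(x)=\mathbb E[\alpha_1-\alpha_1'\mid x_1=x]$. By Jensen's inequality and the variational formula for $S_2$,

$$S_2(P/\ell)\le\varepsilon_t+4\ell^2\|\varphi\|^2.$$

We split $\varphi$ into three parts.

- The part from $\alpha_11_{w_1\ge\eta\ell}$ has squared norm $\lesssim\varepsilon_t/(\eta\ell)^2$, by Lemma B.1(c).
- The part from $\alpha_11_{w_1<\eta\ell}$ has squared norm $\lesssim\eta^{q-1}J_n/\ell$, by Cauchy–Schwarz and (7).
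- By Lemma B.1, $\sum w_i\alpha_i'^2\lesssim n^{-2}e^\top G^{-1}e\lesssim n^{-2}\sum w_i\alpha_i^2$. So, again by (7), the part from $\alpha_1'$ has squared norm $\lesssim J_n/(n^2\ell)$.

If $q>2$, then $\mathbb E[w_1^{-2}\mid x_1]\lesssim\ell^{-2}$. The first two parts together then have squared norm $\lesssim\varepsilon_t/\ell^2$. ∎

**Proposition C.4.** *Assume $(A_v)$ and $(B_u)$ with $v-u<1$, and put $\Lambda=L/\ell$. For $P\ge P_0$ and every $f$,*

$$\Lambda^{-4/(q-1)}S_2(P/\ell)\lesssim\varepsilon_t\lesssim\Lambda^2S_2(P/L).$$

*Proof.* With $M_P=L^2/\ell$, Lemma C.2 and (3) give

$$\ell J_m\lesssim S_2(P/L)\le\Lambda^2S_2(P/\ell).$$

Lemma C.1 then gives the upper bound. In Lemma C.3, take $\eta^{q-1}$ to be a small multiple of $\Lambda^{-2}$. Since $\Lambda/P\to0$, the term in $J_{P+1}$ can be absorbed in the left side. ∎

## D Proofs of necessity, and of Theorems 3.1 and 4.1

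**Proposition D.1.** *Let $0<t<1$, $q>0$ and $\beta=(1+1/q)t$.*

*(a) If $S_1=O(\tau^{-t})$ implies $\varepsilon_t=O(P^{-\beta})$ for every target, then $(\mathrm{Low}_q)$ holds.*

*(b) If the converse implication holds for every target, and if $\beta\le1$ and $\gamma>1/q$, then $(\mathrm{Up}_q)$ holds.*

*Proof.* Define

$$\|f\|_{\rm spec}^2=\|f\|^2+\sup_{\tau>0}\tau^tS_1(\tau),\qquad\|f\|_{\rm test}^2=\|f\|^2+\sup_PP^\beta\varepsilon_t(P).$$

Each term in these suprema is continuous on $L^2(p)$; for $\varepsilon_t$ this is Corollary B.3. The two norms are thus lower semicontinuous, and define Banach spaces continuously embedded in $L^2(p)$. By the closed graph theorem, the hypothesis of (a) gives $\|f\|_{\rm test}\lesssim\|f\|_{\rm spec}$, and that of (b) gives the reverse inequality. We apply these to $f=\zeta_{z,r}$, and write $m=p(B(z,r))$ and $\Phi=m/r^q$.

**(a)** Since $S_1\lesssim\min(m,1/(r\tau))$, we have $\|f\|_{\rm spec}^2\lesssim m^{1-t}r^{-t}$. If $0<m\le1/2$, Corollary B.3 with $P=\lfloor1/m\rfloor$ gives $\|f\|_{\rm test}^2\gtrsim m^{-\beta}p(B(z,r/2))$. Therefore

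$$p(B(z,r/2))\lesssim m\,\Phi^{t/q}.$$

We iterate this inequality, in the spirit of the measure density arguments of [HKT08]. If $\Phi$ is below a small constant $c_1$, halving the radius divides the mass by at least $2^{q+D+1}$, and $\Phi$ stays below $c_1$. Hence $p(B(z,r'))=O(r'^{D+1})$ as $r'\to0$.

The points $z$ with this property form a $p$-null set. Indeed, divide a bounded region into $O(2^{jD})$ cubes of diameter less than $2^{-j}$. Those of mass less than $2^{-j(D+1/2)}$ have total mass $O(2^{-j/2})$, and the Borel–Cantelli lemma applies.

So $\Phi\ge c_1$ for all $r\le1$ and all $z$ in a dense subset of the support. This implies $(\mathrm{Low}_q)$.

**(b)** Put $s=\beta/(1+\gamma)<t$. Corollary B.3 gives

$$\|f\|_{\rm test}^2\lesssim m^{1-\beta}+m^{1-s}r^{-s}.$$

Let $\mu$ be the smaller of the masses of $B(z,r/2)$ and $B(z,5r)\setminus B(z,r)$. Lemma A.3 with $\tau=1/(\mu r)$ gives $\|f\|_{\rm spec}^2\gtrsim\mu^{1-t}r^{-t}$. Hence

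$$(\mu/m)^{1-t}\lesssim\Phi^{-t/q}+(mr)^{t-s}.$$

Since $mr\le r\le\Phi^{-1/q}$, there is $\epsilon>0$ such that

$$\mu\lesssim m\,\Phi^{-\epsilon}\qquad\text{whenever }\Phi\ge1.\tag{10}$$

Suppose that $(\mathrm{Up}_q)$ fails. We construct balls $B_j$ with radii $r_j=2^{-j}r_0$, mas $m_j$ and ratios $\Phi_j=m_j/r_j^q$, starting from a very large $\Phi_0$. Given $B_j$, a covering argument provides $z_{j+1}\in B_j$ with $p(B(z_{j+1},r_j/4))\ge c_Dm_j$. Let $B_{j+1}=B(z_{j+1},r_j/2)$.

If $m_{j+1}<m_j$ and $\Phi_j$ is large, then (10) applied to $B_{j+1}$ gives

$$\min\big(c_Dm_j,\ p(B_j\setminus B_{j+1})\big)\le Cm_j\Phi_j^{-\epsilon}<c_Dm_j.$$

So $m_{j+1}\ge m_j(1-C\Phi_j^{-\epsilon})$, and this is trivially true if $m_{j+1}\ge m_j$. By induction $\Phi_{j+1}\ge2^{q/2}\Phi_j$. The relative losses are then summable, and $\inf_jm_j>0$. The centres $z_j$ converge, and their limit is an atom of $p$. This is a contradiction. ∎

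**Proof of Theorems 3.1 and 4.1.** The strong law implies the weak law.

Suppose that the weak law holds at $\beta$. By (5), Proposition D.1 applies with $q=1/\bar\gamma$ and $t=\beta/(1+\bar\gamma)$. It gives $(\mathrm{Low}_{1/\bar\gamma})$, and also $(\mathrm{Up}_d)$ when $\gamma>1/d$. This step does not use $d>1$.

Conversely, in each theorem the geometric condition gives $(A_v)$ and $(B_u)$ with $u=v=\bar\gamma$. Proposition C.4 with $\Lambda=1$, together with (4), gives the strong law.

Now suppose that the exponent law holds, and take $t$ small. By (5), the hypothesis of Proposition D.1(a) holds for every $q>1/\bar\gamma$. When $\gamma>1/d$, that of (b) holds for every $q\in(1/\gamma,d)$. These give the stated conditions.

Conversely, under those conditions Proposition C.4 applies with $u\le\bar\gamma\le v$ arbitrarily close to $\bar\gamma$, and with $q$ bounded away from $1$. By (3) and (4), $\varepsilon_t=P^{o(1)}\varepsilon_B$. ∎

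## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

Hypothesis $(A_v)$ holds. Put $\tau_P=P/\ell=P^{1+v}$. By Lemma A.2 and $\lambda/P\le\kappa\le2/P$,

$$S_2(\tau_P)\lesssim\varepsilon_B\lesssim S_2(P)\le\ell^{-2}S_2(\tau_P).\tag{11}$$

For a rough target, (11) and Lemma A.1 give $\theta\le\beta_B\le(1+v)\theta$. If (2) holds with $d=d_0$, then (5) gives $\beta_B=(1+v)\theta$.

Lemma C.1 and (8) give the first inequality below. The second follows from (8) by taking $g=f_P$ in the variational formula for $S_1$:

$$\varepsilon_t\lesssim P^vS_1(\tau_P),\qquad S_1(M\tau_P)\le\varepsilon_t+\frac{\bar Q_P}{M\tau_P}\le\varepsilon_t+\frac CMS_1(\tau_P).\tag{12}$$

With Lemma A.1, these yield $(1+v)\theta-v\le\beta_t\le(1+v)\theta$. Part 1 follows.

For part 2, Lemma C.2 with $M_n=1$ and (3) give $J_m\lesssim\ell^{-2}S_2(\tau_P)$. Lemma C.1 then gives $\varepsilon_t\lesssim\ell^{-2}S_2(\tau_P)$. Since $q>2$ and $\ell P^2\to\infty$, Lemma C.3 gives $S_2(\tau_P)\lesssim\varepsilon_t$ for $P\ge P_0$. Compare with (11). ∎

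### E.2 Proof of Theorem 5.2

Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. For $k\ge k_0$, with $k_0$ large, put

$$h_k=2^{-k},\qquad H_k=k^{-5},\qquad N_k=H_k/h_k,\qquad z_k=\mathbf e_2/k.$$

The *tube* $\mathcal T_k$ is the box centred at $z_k$ with half-length $H_k$ along $\mathbf e_2$ and half-width $h_k$ in the other directions. Let $C_k^\pm$ be the cubes of side $h_k$ centred at $z_k^\pm=z_k\pm H_k\mathbf e_1$.

Let $p$ be uniform on the union of the tubes, the cubes and the ball $B(-3\mathbf e_2,1)$. Then $(\mathrm{Up}_d)$ and (2) hold. For some $R_k\asymp k^{-2}$, the ball $B(z_k,R_k)$ meets the support only in $\mathcal T_k\cup C_k^\pm$.

**Step 1: a target on which the prediction is right.** Inside the large ball choose disjoint balls $B(o_j,5h_j)$, $j\ge k_0$, and set

$$f^\beta=\sum_jh_j^{d(\beta-1)/2}\zeta_{o_j,h_j}.$$

Each bump has $S_1\lesssim\min(h_j^d,1/(h_j\tau))$. By Corollary B.3 it also has $\varepsilon_t\lesssim\min(h_j^d,1/P)$. Summing square roots gives $S_1\lesssim\tau^{-\beta d/(d+1)}$ and $\varepsilon_t\lesssim P^{-\beta}$ for $f^\beta$. Lemma A.3 gives the matching lower bound on $S_1$ for $\tau\ge1$. Lemma A.1, with (3), (4) and (12), then gives $\varepsilon_B\asymp\varepsilon_t\asymp P^{-\beta}$.

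**Step 2: a perturbation that does not change the prediction.** Let $\beta-1/d\le\beta'<\beta$ and $\sigma=\beta'+1/d$, so that $\beta\le\sigma<1+1/d$. Define

$$g_k=K_{z_k^+}-K_{z_k^-},\qquad F_k=h_k^{-1}g_k1_{\mathcal T_k},\qquad A_k=h_k^{(d\sigma-d+1)/2},\qquad F=\sum_kA_kF_k.$$

The function $g_k$ is odd in the first coordinate, and on $\mathcal T_k$ it is comparable to that coordinate. Within distance $O(h_k)$ of the tube, $|g_k|\lesssim h_k$ and $|\nabla^jg_k|\lesssim H_k^{1-j}$ for $j\ge1$.

A partition of unity therefore writes $F_k$, on the support of $p$, as a sum of $O(N_k)$ bumps of radius $\asymp h_k$ with bounded overlap. This sum has squared kernel norm $\lesssim N_k/h_k$, and $\|F_k\|^2\lesssim N_kh_k^d$. Since $H_k\to0$, the target $F$ satisfies

$$S_1(\tau)^{1/2}\lesssim\sum_k\Big(H_kh_k^{d\sigma}\min\big(1,h_k^{-d-1}/\tau\big)\Big)^{1/2}=o\big(\tau^{-\sigma d/(2d+2)}\big).$$

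So $F$ has $\varepsilon_B=o(P^{-\sigma})$ and, by (12), $\varepsilon_t=O(P^{-\beta'})$. We will show that it also has

$$\varepsilon_t\gtrsim P^{-\beta'}(\log P)^{-12}.\tag{13}$$

The triangle inequality then proves the theorem with $f^{\beta'}=f^\beta+F$.

**Step 3: overshoot from one tube.** Given a large $P$, choose $k$ with $2^{kd}\le P<2^{(k+1)d}$. Drop the index $k$ from $h,H,N,R,g$. Cut $\mathcal T_k$ into $\asymp N$ consecutive cells of length $\asymp h$. Call a cell *good* if it contains a sample with first coordinate above $h/2$ and another with first coordinate below $-h/2$.

The sample $Y$ misses $C_k^\pm$ with probability bounded below. Conditionally on this, each cell is good with probability bounded below. Hence, with probability at least some $c_2>0$, the sample misses $C_k^\pm$ and has $\gtrsim N$ good cells. We work on this event.

In each good cell $i$, choose such a pair $x_i^\pm$ and put $\nu_i=K_{x_i^+}-K_{x_i^-}$. Then

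$$\langle\nu_i,g\rangle_K\gtrsim h,\qquad|\langle\nu_i,\nu_j\rangle_K|\lesssim\frac h{1+|i-j|}.$$

The second bound follows from Cauchy–Schwarz for equal or adjacent cells, and from $|\nabla^2e^{-|x|}|\lesssim1/|x|$ otherwise. Let $\Pi$ be the orthogonal projection in $\mathcal H$ onto the span of the $K_x$, $x\in Y$. Testing against $\sum\nu_i$ gives

$$\|\Pi g\|_K^2\gtrsim\frac{(Nh)^2}{Nh\log N}\gtrsim\frac Hk.$$

On $Y$, $F_k$ agrees with $\tilde g/h$, where $\tilde g=\zeta_{z_k,R}\,g$. Its interpolant is therefore $\Pi\tilde g/h$. At distance $r\ge R/2$ from $z_k$ we have $|\nabla^jg|\lesssim H(1+r^{-j})e^{-r}$. Integrating gives

$$\|g-\tilde g\|_K^2\lesssim H^2/R\asymp H/k^3.$$

For $x^\pm\in C_k^\pm$ we also have $\|K_{x^+}-K_{x^-}-g\|_K^2\lesssim h$. Both errors are $o(H/k)$. Consequently

$$h^{-1}\big(\Pi\tilde g(x^+)-\Pi\tilde g(x^-)\big)=(1+o(1))\,h^{-1}\|\Pi g\|_K^2\gtrsim N/k.\tag{14}$$

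**Step 4: the other tubes.** Take a bump of $F_j$, $j\ne k$, whose ball contains a sample $x_0$. Apply the first inequality of (6) and Lemma B.1(c) to $Y\cup\{x^\pm\}$. They show that the interpolant of this bump on $Y$, evaluated at $x^\pm$, has square

$$\lesssim\frac{\operatorname{dist}(x^\pm,Y)}{|x^\pm-x_0|}\lesssim\frac HR\asymp k^{-3}.$$

Bumps whose balls contain no sample contribute nothing. Let $n_j$ be the number of bumps of $F_j$ that are hit. Then

$$\mathbb E\sum_jA_jn_j\lesssim\sum_jA_jN_j\min(1,Ph_j^d)\lesssim A_kN_k,$$

because, up to polynomial factors, $A_jN_j$ grows geometrically and $A_jN_jh_j^d$ decays geometrically. By Markov's inequality, $\sum A_jn_j\lesssim A_kN_k$ outside an event of probability $c_2/2$. The other tubes then contribute $O(A_kN_kk^{-3/2})$ at $x^\pm$, which is negligible against $A_k$ times (14).

With probability at least $c_2/2$, the predictor of $F$ therefore differs by $\gtrsim A_kN_k/k$ between every point of $C_k^+$ and every point of $C_k^-$. It then has at least this order of magnitude throughout one of the two cubes, where $F=0$. Thus

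$$\varepsilon_t\gtrsim h_k^dA_k^2N_k^2/k^2=h_k^{d\sigma-1}k^{-12}.$$

This is (13). ∎
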